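# AN LP-NEWTON METHOD WITH DOUBLY LOGARITHMIC GLOBAL COMPLEXITY FOR COMPLEMENTARITY PROBLEMS WITH A CONVEX POLYNOMIAL POTENTIAL OF FIXED DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study complementarity problems whose mapping is the gradient of a convex polynomial of fixed degree on $\mathbb R^n$ plus a skew-symmetric linear term. This class contains monotone linear complementarity problems and the optimality systems of convex polynomial programs with linear constraints. Let $R$ bound the coefficients and the norm of some solution. We construct a variant of the LP-Newton method that, in exact real arithmetic, reaches residual $\varepsilon$ after $n^{O(1)}(\log\log(R/\varepsilon))^2$ linear programs with $O(n)$ variables and constraints. It needs no error bound, isolated solution, strict complementarity or good starting point. Together with a recent strongly polynomial algorithm for linear programming, this gives a total operation count polynomial in $n$ and $\log\log(R/\varepsilon)$.

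**Key words.** LP-Newton method; complementarity problems; global complexity; singular solutions; nonisolated solutions; convex polynomials.

**AMS subject classifications.** 90C33, 90C60, 90C25, 49M15

**1. Introduction.** This paper is concerned with the complementarity problem

$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0,\tag{1.1}$$

where

$$F(x)=\nabla f(x)+Sx,\tag{1.2}$$

$f$ is a polynomial of degree at most $d$ that is convex on all of $\mathbb R^n$, and $S^T=-S$. The degree $d\ge2$ is fixed, and $n\ge2$. Equivalently, $F$ is a monotone polynomial mapping on $\mathbb R^n$ whose Jacobian has a constant skew-symmetric part. Monotone linear complementarity problems have this form, and so do the Karush–Kuhn–Tucker (KKT) systems for minimizing a convex polynomial over a polyhedron.

The LP-Newton method of Facchinei, Fischer and Herrich [5] solves one linear program (LP) per iteration. It converges quadratically near possibly nonisolated solutions, provided suitable error bounds hold. Fischer, Herrich, Izmailov and Solodov [8] globalized it by a linesearch. Later work improved the stationarity properties of accumulation points [7] and admitted Hölderian error bounds [3]; see also [10] for proximal Newton methods.

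These results do not bound the time that passes before convergence becomes fast, and it may never become fast. The experiments in [8] include runs that look linearly convergent, possibly for lack of an error bound. Both difficulties are visible for $F(x)=(x-1)^3+a(x-1)$. Newton's method is only linearly convergent if $a=0$. For small $a>0$, it needs about $\log(1/a)$ steps to reach the region of quadratic convergence.

We show that a doubly logarithmic dependence on the accuracy, which is what quadratic convergence offers locally, can be had globally and uniformly over the class (1.2). Suppose that $R$ bounds the coefficients and the norm of some solution. Theorem 4.1 states that residual $\varepsilon$ is reached after

$$n^{C}\big(\log\log(R/\varepsilon)\big)^2\tag{1.3}$$

LPs, where $C$ depends only on $d$. No other property of the problem enters the bound.

We know of no earlier bound for this class that is polynomial in both $n$ and $\log\log(R/\varepsilon)$. For convex polynomial programming, Slot, Steurer and Wiedmer [15] obtain a running time polynomial in the input length and $\log(1/\varepsilon)$. Renegar's algorithm for semialgebraic problems [13] is doubly logarithmic in the accuracy but exponential in $n$. Bounds polynomial in both quantities are known for problems that reduce to one equation, such as the trust-region subproblem [19]. Some dependence on $\log\log(R/\varepsilon)$ is unavoidable already for zeros of univariate polynomials [12]. For affine $F$, there are strongly polynomial algorithms for certain separable quadratic programs [4, 18] and, very recently, for LP itself; see [16], which builds on a 2026 preprint of OpenAI. We use [16] only in two corollaries. The second one shows that the sign of the minimum of a convex polynomial of fixed degree on a polytope can be found in polynomial time with an oracle for PosSLP.

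The method adjusts the number of digits it tries to gain, much as a linesearch adjusts a stepsize. It uses two predictors.

The first deals with the inequalities. It encloses the solution in nested boxes and assumes that sides which have shrunk will go on shrinking. The boxes resemble the max central path of [1], and the predictor is related to layered least squares [17].

The second deals with singularities of $f$. At most scales, a convex polynomial is almost weighted homogeneous about the solution, up to an affine term. Euler's equation for such a polynomial is linear in the unknown vector field, so the field can be fitted by least squares. Its zero turns out to be a good point at which to linearize. Describing weighted homogeneity by an Euler field is classical [14]. Here it takes the place of deflation [11] and requires no rank decisions.

The method is not Algorithm 1 of [8], and we claim no bound for that algorithm. We assume exact real arithmetic and access to the coefficients of $f$. We have not optimized the exponent of $n$ or run numerical tests.

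Section 2 treats affine mappings and Section 3 polynomial ones, both under strong monotonicity with an arbitrarily small modulus. Section 4 removes this assumption and draws the consequences.

We close with some notation. Logarithms are binary. The letter $C$ denotes constants that depend only on $d$ and may change from one occurrence to the next; constants in $O(\cdot)$ also depend only on $d$. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. A pair $(x,s)$ is *complementary* if $x,s\ge0$ and $\langle x,s\rangle=0$. Any two such pairs satisfy

$$\langle x-x',s-s'\rangle\le0.\tag{1.4}$$

The *pair of a point* $p$ is $((p-F(p))_+,(F(p)-p)_+)$. It is complementary, and it equals $(p,F(p))$ when $p$ solves (1.1). A strongly monotone problem (1.1) has exactly one solution [6].

An *operation* is an arithmetic operation or a comparison. To *normalize* a positive definite matrix $A$ is to find $U$ with $I\preceq U^TAU\preceq4I$. If the eigenvalues of $A$ lie between $2^{-O(L)}$ and $2^{O(L)}$, this takes $O(n^3+n\log L)$ operations: diagonalize $A$ by symmetric Gaussian elimination, and scale each pivot by a power of four found by bisection.

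**2. The case of affine problems.** In this section $F(x)=Mx+q$ and $Q:=(M+M^T)/2$. We are given an integer $L\ge n$ such that $Q\succeq2^{-L}I$ and all entries of $M$ and $q$ have absolute value at most $2^L$. The solution $x^*$ then satisfies $|x^*|\le2^{3L}$. Put

$$|h|_Q:=\langle Qh,h\rangle^{1/2},\qquad \delta(p):=|p-x^*|_Q,\qquad z(x):=(x,F(x))\in\mathbb R^{2n}.$$

For $u\in\mathbb R^{2n}$ with positive entries, define the positive definite matrix $H(u)$ by

$$\langle H(u)h,h\rangle:=\sum_{i=1}^n\left(\frac{h_i^2}{u_i^2}+\frac{(Mh)_i^2}{u_{n+i}^2}\right).$$

**2.1. The subproblem and the algorithm.** Problem (1.1) is the constrained equation $\varphi(x)=0$, $x\in\Omega$, where $\varphi(x):=\langle x,F(x)\rangle$ and $\Omega:=\{x\mid z(x)\ge0\}$. Normalizing $Q$ gives a matrix $B$ with $\|Bh\|_\infty\le|h|_Q\le2\sqrt n\|Bh\|_\infty$. At any $p\in\mathbb R^n$ we use the following version of the LP-Newton subproblem:

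$$\begin{aligned}\text{minimize}\quad&\gamma\\ \text{subject to}\quad&\varphi(p)+\varphi'(p)\zeta\le0,\quad \|B\zeta\|_\infty\le\gamma,\quad p+\zeta\in\Omega.\end{aligned}\tag{2.1}$$

Let $\gamma(p)$ be its optimal value. When (2.1) is feasible with $\gamma=2^{-t}$, define $u(p,t)\in\mathbb R^{2n}$ by

$$u_i(p,t):=2^{-20L}+\max\{z_i(p+\zeta)\mid(\zeta,2^{-t})\text{ is feasible in (2.1)}\}.$$

LEMMA 2.1. *For every $p$ and every solution $\zeta$ of (2.1),*

$$\gamma(p)\le\delta(p)\le4\sqrt n\,\gamma(p),\qquad \delta\Big(p+\frac{\zeta}{8n}\Big)^2\le\Big(1-\frac1{16n}\Big)\delta(p)^2.\tag{2.2}$$

*If $\delta(p)\le2^{-t}$ and $-4L\le t\le5L$, then $z(x^*)\le u(p,t)$, and*

$$4^tQ\preceq9nH(u)\qquad\text{whenever }0<u\le u(p,t).\tag{2.3}$$

*Proof.* We have $\varphi(p+\zeta)=\varphi(p)+\varphi'(p)\zeta+|\zeta|_Q^2$. Hence $(x^*-p,\delta(p))$ is feasible in (2.1). This gives $\gamma(p)\le\delta(p)$ and $z(x^*)\le u(p,t)$.

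For $x\in\Omega$ we have $\delta(x)^2=\langle x-x^*,F(x)-F(x^*)\rangle\le\varphi(x)$. So every feasible $(\zeta,\gamma)$ satisfies

$$\delta(p+\zeta)^2\le\varphi(p+\zeta)\le|\zeta|_Q^2\le4n\gamma^2.\tag{2.4}$$

The triangle inequality yields $\delta(p)\le4\sqrt n\gamma(p)$. Expanding $\delta(p+\zeta)^2\le|\zeta|_Q^2$ gives $2\langle Q(p-x^*),\zeta\rangle\le-\delta(p)^2$. For optimal $\zeta$ and $\alpha\ge0$ it follows that

$$\delta(p+\alpha\zeta)^2\le(1-\alpha+4n\alpha^2)\delta(p)^2,$$

which proves (2.2).

Let $\bar u_i$ be the maximum in the definition of $u_i(p,t)$. By (2.4) and the bounds on the data, $\bar u_i\le2^{9L}$. At the midpoint of maximizers for $i$ and $n+i$, the value of $\varphi$ is at least $\bar u_i\bar u_{n+i}/4$. Thus $\bar u_i\bar u_{n+i}\le16n4^{-t}$, and hence $u_iu_{n+i}\le18n4^{-t}$. Now (2.3) follows from $|h|_Q^2=\sum_ih_i(Mh)_i$ and the inequality $2ab\le a^2+b^2$. □

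---

**Algorithm 1** Affine problems

Let $\ell_0:=\lceil\log(32n^3)\rceil$. Set $p:=0$, $t:=-4L$, $\ell:=\ell_0$ and $u:=u(p,t)$. Each value of $\ell$ has a reference vector $a^\ell$, initially equal to this $u$.

1. If $\ell=\ell_0$, obtain $p^+$ from $p$ by $32n\ell_0$ damped steps as in (2.2), and go to step 4.

2. Put $\rho:=2^\ell$. Set $w_i:=u_i/\rho^3$ if $u_i\le a_i^\ell/\rho^3$, and $w_i:=u_i$ otherwise. Let $p^+$ minimize $\sum_iz_i(x)^2/w_i^2$ over $\mathbb R^n$. If $4n\gamma(p^+)\le2^{-t-\ell}$, go to step 4.

3. (Failure.) If the number of failures with this value of $\ell$ is now a multiple of $21n$, set $a^\ell:=u$. Halve $\ell$ and go to step 1.

4. (Success.) Set $p:=p^+$ and $t:=t+\ell$, and double $\ell$. If $t\ge5L$, return the pair of $p$. Otherwise set $u:=\min\{u,u(p,t)\}$ and go to step 1.

---

By Lemma 2.1, every trial starts with $\delta(p)\le2^{-t}$, $z(x^*)\le u$ and (2.3) in force. We call $t$ the level and $\ell$ the step.

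REMARK 2.1. The step control has three properties that we will use again in Section 3.

(i) The level ranges over an interval of length $O(L)$. So all steps are $O(L)$, and they take $O(\log L)$ values.

(ii) Between two failures with the same step there is a success with half that step. The level therefore rises by at least half the step between them.

(iii) The number of successes exceeds the number of failures by at most $O(\log L)$.

**2.2. Counting the failures.** A side of the box that has shrunk by the factor $\rho^3$ can be shrunk by it again, unless it has just come close to its final value. The latter happens only once for each side. We show that, in between, the predictor cannot fail often.

LEMMA 2.2. *Algorithm 1 fails at most $21n(2n+1)$ times with any given step $\ell$.*

*Proof.* Divide these failures into consecutive blocks of $21n$. The failures of one block use the same reference vector $a$, which is the value of $u$ at the start of the block. The set

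$$J(u):=\{i\mid u_i<\rho^3z_i(x^*)\}$$

grows as $u$ decreases, and it has at most $2n$ elements. It suffices to show that it grows strictly in every complete block. Suppose instead that $J(u)=J(a)$ throughout some complete block.

Consider a failure in that block. If $u_i\le a_i/\rho^3$, then $a_i\ge\rho^3z_i(x^*)$, so $i\notin J(a)=J(u)$. Consequently $z(x^*)\le w$. The orthogonality property of least squares shows that $h:=p^+-x^*$ satisfies $\langle H(w)h,h\rangle\le2n$. The failed test gives $|h|_Q>2^{-t}/(4n\rho)$. As $\rho\ge32n^3$,

$$\langle H(w)h,h\rangle\le\rho^34^t|h|_Q^2.\tag{2.5}$$

Define

$$Y:=H(w)+\rho^34^tQ,\qquad Y^+:=H(w)+\rho^44^tQ,\qquad G:=\rho^{12}H(a).$$

We have $Y^+\succeq Y$, and (2.5) gives $\langle Y^+h,h\rangle\ge(\rho/2)\langle Yh,h\rangle$. Hence

$$\det Y^+\ge(\rho/2)\det Y.\tag{2.6}$$

The definition of $w$ gives $\rho^6/u_i^2\le1/w_i^2+\rho^{12}/a_i^2$ for every $i$. Together with (2.3), this yields

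$$Y^+-Y\preceq\rho^5H(u)\preceq\rho^{-1}(Y+G).$$

Therefore

$$\det(Y^++G)\le(1+1/\rho)^n\det(Y+G)\le2\det(Y+G).\tag{2.7}$$

The function $\Psi(A):=\log\det(A+G)-\log\det A$ is nonnegative and nonincreasing on positive definite matrices. By (2.6) and (2.7),

$$\Psi(Y)-\Psi(Y^+)\ge\log(\rho/4)\ge\tfrac23\log\rho.$$

At the next failure of the block, $w$ is no larger, and $4^t$ has grown by at least the factor $\rho$, by Remark 2.1(ii). So the next matrix $Y$ dominates the present $Y^+$. Over the block, $\Psi$ thus falls by at least $\frac23(21n-1)\log\rho>13n\log\rho$. But $Y\succeq H(a)$ implies $\Psi(Y)\le n\log(1+\rho^{12})\le13n\log\rho$, a contradiction. □

THEOREM 2.1. *Under the assumptions of this section, Algorithm 1 returns a complementary pair within distance $2^{-L}$ of $(x^*,F(x^*))$. It solves $O(n^3\log n\log L)$ LPs, each with at most $n+1$ variables and $4n+1$ constraints, and uses $n^C(\log L)^2$ further operations.*

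*Proof.* By Lemma 2.2 and Remark 2.1 there are $O(n^2\log L)$ trials. Each needs $O(n\log n)$ LPs, linear algebra of size $O(n)$, and powers of two obtained by repeated squaring. At termination $|p-x^*|\le2^{-4L}$, while $|I-M|\le2^{2L}$. □

**3. The case of polynomial problems.** We return to (1.2). Throughout this section we assume that

$$\nabla^2f\succeq2^{-L}I\ \text{ on }\mathbb R^n,\qquad\text{all coefficients of }f\text{ and }S\text{ are at most }2^L\text{ in absolute value},\tag{3.1}$$

where the integer $L$ is at least $n^C$ for a sufficiently large $C$. The solution satisfies $|x^*|\le2^{3L}$. Put

$$D_x(h):=f(x+h)-f(x)-\langle\nabla f(x),h\rangle,\qquad D:=D_{x^*}.$$

A point $x$ *has level* $\tau$ if $D(x-x^*)\le2^{-\tau}$.

For a polynomial $g$ of degree at most $d$, let $\|g\|$ be the Euclidean norm of its coefficients. This norm and the maximum of $|g|$ on the unit ball agree up to a factor $n^C$. Let $\|g\|_\circ$ be the Euclidean norm of the coefficients of degree at least two, that is, the distance from $g$ to the affine functions. We write $\partial_vg:=\langle\nabla g,v\rangle$. For an affine vector field $X(h)=Ah+b$, we write $Xg:=\langle\nabla g,X\rangle$ and let $\|X\|$ be the Euclidean norm of the entries of $(A,b)$. The operator $X$ maps affine functions to affine functions.

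Suppose that $g$ is convex, $g(0)=0$ and $\nabla g(0)=0$. Let $g^{[k]}$ be its homogeneous part of degree $k$. The maximum of $|g(th)|$ over $t\in[0,1]$ is $g(h)$. Equivalence of norms on univariate polynomials therefore gives

$$C^{-1}g(h)\le\max_{2\le k\le d}|g^{[k]}(h)|\le Cg(h).\tag{3.2}$$

In particular,

$$g(th)\le C|t|^dg(h)\quad\text{for }|t|\ge1,\qquad g(h)\le\langle\nabla g(h),h\rangle\le Cg(h).\tag{3.3}$$

**3.1. Scaling and global convergence.** We first find coordinates adapted to the current level.

LEMMA 3.1. *Let $x$ have level $\tau$, an integer with $|\tau|=O(L)$. With $n^C(\log L)^2$ operations one can compute a nonsingular matrix $T$ such that $g(h):=2^\tau D_x(Th)$ satisfies*

$$\|g\|\le n^C,\qquad g(h)\ge1\quad\text{for }|h|=1.\tag{3.4}$$

*Moreover, $h^*:=T^{-1}(x^*-x)$ and $g^*(h):=2^\tau D(Th)$ satisfy*

$$|h^*|\le C_0,\qquad\|g^*\|\le n^C,\qquad g^*(h)\ge|h|^d/C\quad\text{for }|h|\le1,\tag{3.5}$$

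*where the integer $C_0\ge1$ depends only on $d$.*

*Proof.* We update $T$ repeatedly, keeping the set $\{g\le1\}$ inside the unit ball. By (3.1), we can start from $T=2^{O(L)}I$, with $\|g\|\le2^{O(L)}$.

Suppose $\|g\|\ge1$, and find a power of two $t$ with $t^d\le\|g\|<(2t)^d$. Let $g(h)\le1$ and $|v|\le1$. Convexity and (3.3) give

$$\pm t\,\partial_hg(v)\le g(v\pm th)\le\tfrac12g(2v)+\tfrac12g(\pm2th)\le n^Ct^d.$$

Hence $\|\partial_hg\|\le\kappa:=n^Ct^{d-1}$. The quadratic form

$$\langle Ah,h\rangle:=\tfrac12\big(|h|^2+\kappa^{-2}\|\partial_hg\|^2\big)$$

is thus at most one on $\{g\le1\}$. Normalize $A$ by a matrix $U$, and replace $T$ by $TU$. The required inclusion is preserved.

If $h=Uv$ with $|v|\le1$, then $|h|\le3$ and $\|\partial_hg\|\le3\kappa$. So $g(h)\le\partial_hg(h)\le n^C\kappa$. The new polynomial therefore has norm at most $n^C\|g\|^{1-1/d}$. After $O(\log L)$ updates we obtain (3.4).

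Put $a:=x-x^*$. By (3.3), $D_x(-a)\le\langle\nabla D(a),a\rangle\le C2^{-\tau}$, that is, $g(h^*)\le C$. Since $g(h)\ge|h|$ for $|h|\ge1$, this bounds $|h^*|$. As $g^*$ is $g(h^*+\cdot)$ without its affine part, $\|g^*\|\le n^C$. Finally,

$$D_x(v)\le D_x(v)+D_x(-v)\le D(a+v)+D(a-v)\le C\big(D(a)+D(v)\big).$$

Thus $g\le C(1+g^*)$, and so $g^*\ge1$ on a sphere of radius $C$. The last assertion follows from (3.3). □

By (3.1) and (3.4), both $|T|$ and $|T^{-1}|$ are at most $2^{O(L)}$.

Let $m$ be an affine mapping with a symmetric positive definite Jacobian. The *model problem* for $m$ is (1.1) with $F$ replaced by

$$F_m(x+Th):=\nabla f(x)+2^{-\tau}T^{-T}m(h)+S(x+Th).$$

Using $\nabla g$ in place of $m$ would give $F$ itself. By (1.4) and the skew symmetry of $S$, the solution $x+Th^m$ of the model problem satisfies

$$\langle m(h^m)-\nabla g(h^*),\,h^m-h^*\rangle\le0.\tag{3.6}$$

All model problems below have data bounded by $2^{O(L)}$ and a monotonicity modulus of at least $2^{-O(L)}$. We solve them by Algorithm 1 with $L^2$ in place of $L$. The resulting errors in all quantities below are at most $2^{-L^2+O(L)}$.

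The next lemma is the usual estimate for the forward–backward method, in the coordinates just found.

LEMMA 3.2. *Given $x$ and $T$ as in Lemma 3.1, a point of level $\tau+1$ can be computed by solving $n^C$ model problems.*

*Proof.* Let the integer $b=n^C$ bound $|\nabla^2g^*|$ on the ball of radius $4C_0$. Set $h^0:=0$, and obtain $h^{j+1}$ from the model $m(h)=\nabla g(h^j)+b(h-h^j)$. Suppose first that the solutions are exact. For $v^j:=h^j-h^*$, inequality (3.6) reads

$$\langle\nabla g^*(v^j)+b(v^{j+1}-v^j),\,v^{j+1}\rangle\le0.$$

If $|v^j|\le2C_0$, this implies $|v^{j+1}|\le2|v^j|\le4C_0$. Taylor's formula and convexity then give

$$g^*(v^{j+1})\le\langle\nabla g^*(v^j),v^{j+1}\rangle+\tfrac b2|v^{j+1}-v^j|^2\le\tfrac b2\big(|v^j|^2-|v^{j+1}|^2\big).$$

So $|v^j|\le C_0$ for all $j$, and $g^*\le1/4$ at the average of the first $2bC_0^2$ new iterates. With inexact solutions, each of these inequalities acquires an error $2^{-L^2+O(L)}$. The bounds then become $2C_0$ and $1/2$, which suffices. □

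We can now state the method. Define the positive semidefinite matrix $\Gamma$ by

$$\langle\Gamma v,v\rangle:=\|\partial_vg\|_\circ^2.$$

Its kernel consists of the directions along which $\nabla^2g$ is constant. The least step $\sigma_0\le n^C$ is fixed in the proof of Theorem 3.1. The integer $c$, depending only on $d$, is chosen so large that the origin has level $-cL$, and that the pair of any point of level $cL$ is within $2^{-L}$ of $(x^*,F(x^*))$.

---

**Algorithm 2** Polynomial problems

Set $x:=0$, $\tau:=-cL$ and $\sigma:=\sigma_0$.

1. If $\sigma=\sigma_0$, apply Lemmas 3.1 and 3.2 $\sigma_0$ times to obtain a point $x^+$ of level $\tau+\sigma_0$, and go to step 5.

2. Compute $T$ and $g$ by Lemma 3.1. With $\eta:=4^{-d\sigma}$, find the affine field $X$ that minimizes
$$\|Xg-g\|_\circ^2+\eta^2\|X\|^2.\tag{3.7}$$
Go to step 4 unless $X$ has a unique zero $p$ and $|p|\le2^\sigma$.

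3. Solve the model problem for
$$m(h):=\nabla g(p)+(\nabla^2g(p)+\Gamma)(h-p),\tag{3.8}$$
obtaining a complementary pair $(x^+,s^+)$. Put $h^+:=T^{-1}(x^+-x)$ and $r:=2^\tau T^T(F(x^+)-s^+)$. If $|h^+|\le2C_0$ and $3C_0|r|\le2^{-\sigma}$, go to step 5.

4. (Failure.) Halve $\sigma$ and go to step 1.

5. (Success.) Set $x:=x^+$ and $\tau:=\tau+\sigma$, and double $\sigma$. If $\tau\ge cL$, return the pair of $x$. Otherwise go to step 1.

---

Problem (3.7) is a linear least squares problem. The point $x$ always has level $\tau$. Indeed, if the test in step 3 is passed, then convexity and (1.4) give

$$2^\tau D(x^+-x^*)\le2^\tau\langle F(x^+)-F(x^*),x^+-x^*\rangle\le\langle r,h^+-h^*\rangle\le2^{-\sigma}.$$

**3.2. Acceptance of long steps.** Given weights $\omega_1,\dots,\omega_n$, the weight of a monomial $\xi^\alpha$ is $\langle\alpha,\omega\rangle$. We show that one convex function of the level controls how far $D$ is from being weighted homogeneous.

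LEMMA 3.3. *There is a convex function $V:\mathbb R\to\mathbb R$, with slopes in $[0,n/2]$, that has the following property. Let $\tau$ and $g^*$ be as in Lemma 3.1, let $\ell>0$, and put*

$$\Delta:=V(\tau+\ell)-2V(\tau)+V(\tau-\ell),\qquad\beta:=2^\Delta n^n.$$

*Then there are a matrix $U$, weights $\omega_i\in\{1/2,1/3,\dots,1/d\}$, and a polynomial $g_0$ all of whose monomials have weight one, such that*

$$|U|,\,|U^{-1}|\le\beta^C,\qquad\|g^*\circ U-g_0\|\le\beta^C2^{-\ell/d!}.$$

*Proof.* For real $t$ put

$$N_t(v):=\max_{2\le k\le d}\big(2^t|D^{[k]}(v)|\big)^{1/k}.$$

For $v\ne0$, the function $t\mapsto\log N_t(v)$ is convex and piecewise linear, with slopes in $\{1/2,\dots,1/d\}$. The function $N_t$ is even and, by (3.2), within a factor $C$ of the gauge of the convex body $\{D\le2^{-t}\}$. By John's ellipsoid theorem, it is within a factor $n^C$ of a Euclidean norm $|v|_t=\langle A_tv,v\rangle^{1/2}$. Let $W(t):=\frac12\log\det A_t$.

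Given $t_-<t_+$, choose a basis $e_1,\dots,e_n$ of determinant one that is orthogonal for both $|\cdot|_{t_-}$ and $|\cdot|_{t_+}$. Hadamard's inequality gives

$$W(t)\le\sum_i\log|e_i|_t,\qquad\text{with equality at }t=t_\pm.\tag{3.9}$$

The right-hand side is within $Cn\log n$ of the convex function $\sum_i\psi_i(t)$, where $\psi_i(t):=\log N_t(e_i)$. Hence $W$ exceeds each of its chords by at most $Cn\log n$. Its convex envelope $V$ therefore satisfies $0\le W-V\le Cn\log n$.

For $t\le t'$ we have $N_t\le N_{t'}\le2^{(t'-t)/2}N_t$. So $V(t')-V(t)$ lies in $[0,n(t'-t)/2]$ up to an error $Cn\log n$. Letting $t'\to\infty$ and $t\to-\infty$ shows that the slopes of $V$ lie in $[0,n/2]$.

Now take $t_\pm=\tau\pm\ell$. From (3.9),

$$\sum_i\big(\psi_i(\tau+\ell)-2\psi_i(\tau)+\psi_i(\tau-\ell)\big)+2\Big(\sum_i\log|e_i|_\tau-W(\tau)\Big)\le C\log\beta.\tag{3.10}$$

Each of the $n+1$ terms in parentheses is nonnegative, so each is at most $C\log\beta$. These terms do not change when the $e_i$ are rescaled, provided $W(\tau)$ is replaced by the logarithm of the volume they span in the norm $|\cdot|_\tau$. Rescale so that $N_\tau(e_i)=1$, and let $E$ be the matrix with these columns.

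In the norm $|\cdot|_\tau$, the $e_i$ have lengths between $n^{-C}$ and $n^C$. By the last term of (3.10), they span a volume of at least $\beta^{-C}$. Also, $|Th|_\tau$ is within a factor $n^C$ of $|h|$, by (3.2) and (3.5). Since $n^n\le\beta$, the matrix $U:=T^{-1}E$ and its inverse have norm at most $\beta^C$.

Let $\omega_i$ be the slope of a linear piece of $\psi_i$ that is active at $\tau$. At $\tau\pm\ell$, the function $\psi_i$ exceeds that piece by two nonnegative amounts whose sum is the $i$th term of (3.10). Thus

$$N_{\tau\pm\ell}(e_i)\le\beta^C2^{\pm\ell\omega_i}.$$

Fix either sign. The inequality $D\le\beta^C2^{-\tau\mp\ell}$ holds at the vectors $2^{\mp\ell\omega_i}e_i$ and at their negatives. By convexity it holds on the convex hull of these $2n$ points. Write $g^*(U\xi)=2^\tau D(E\xi)=\sum_\alpha c_\alpha\xi^\alpha$. Comparing the coefficient norm with the maximum norm, we obtain

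$$|c_\alpha|\le\beta^C2^{\pm\ell(\langle\alpha,\omega\rangle-1)}$$

for both signs. The number $\langle\alpha,\omega\rangle-1$ is an integer multiple of $1/d!$. So we may take for $g_0$ the sum of the terms of weight one. □

The minimizer of (3.7) need not be close to the Euler field of $g_0$, and its zero need not be close to the solution. The next proof shows that the discrepancy lies in a direction along which $\nabla g$ is almost affine, where it does no harm.

LEMMA 3.4. *There is a constant $C_1$, depending only on $d$, with the following property. Consider a trial of Algorithm 2 at level $\tau$ with step $\sigma>\sigma_0$, and define $\beta$ as in Lemma 3.3 with $\ell:=2d\cdot d!\,\sigma$. If $\beta^{C_1n}\le2^\sigma$, the trial succeeds.*

*Proof.* Note that $2^{-\ell/d!}=\eta$ and $\eta^{1/d}=4^{-\sigma}$. We introduce coordinates $\xi$ by $h=h^*+U\xi$. This changes the norms of fields, and the seminorm $\|\cdot\|_\circ$, by factors of at most $\beta^C$. Up to an affine term, $g$ becomes $\hat g:=g^*\circ U$. By (3.5) and convexity,

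$$\|\hat g\|\le\beta^C,\qquad\hat g(\xi)\ge\beta^{-C}|\xi|^d\quad\text{for }|\xi|\le1.\tag{3.11}$$

The field $X_0(\xi):=(\omega_i\xi_i)_i$ satisfies $X_0g_0=g_0$. Using it as a competitor in (3.7), we see that the minimizer, written as $X(\xi)=A\xi+y$ in the new coordinates, satisfies

$$\|X\|\le\beta^C,\qquad\|X\hat g-\hat g\|_\circ\le\beta^C\eta,\qquad\|(X-X_0)g_0\|_\circ\le\beta^C\eta.\tag{3.12}$$

*The value of $X$ at the solution.* Write $y=y'+y''$, where $y'$ contains the coordinates with $\omega_i=1/2$ and $y''$ the others. The polynomial $\xi_j\partial_ig_0$ has weight $1-\omega_i+\omega_j>1/2$, and $\partial_ig_0$ has weight $1-\omega_i$. So the part of $(X-X_0)g_0$ of weight $1/2$ is exactly $\partial_{y'}g_0$. By (3.12), both $\|\partial_{y'}g_0\|_\circ$ and $\|Zg_0\|_\circ$ are at most $\beta^C\eta$, where $Z:=X-X_0-y'$.

The polynomial $Zg_0$ vanishes at the origin, and its gradient there is $\nabla^2g_0(0)y''$. This is zero, because quadratic monomials of weight one involve only coordinates of weight $1/2$. Hence $Zg_0$ has no affine part, and $\|Z\hat g\|\le\beta^C\eta$.

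Follow the trajectory $\dot\xi=Z(\xi)$, $\xi(0)=0$, up to the time $t_0:=1/(2+2\|Z\|)$. Its initial velocity is $y''$. The exponential series shows that it stays in the unit ball and that $|\xi(t_0)|\ge t_0|y''|/2$. The derivative of $\hat g$ along it is $Z\hat g$, so $\hat g(\xi(t_0))\le\beta^C\eta$. By (3.11), $|y''|\le\beta^C\eta^{1/d}$. Altogether,

$$\|\partial_y\hat g\|_\circ\le\beta^C4^{-\sigma}.\tag{3.13}$$

*The zero of $X$.* For a unit vector $v$,

$$(X\hat g)(tv)=\partial_y\hat g(tv)+t\,\partial_{Av}\hat g(tv).$$

Take second differences at $t=-1,0,1$; they annihilate affine functions. By (3.11)–(3.13),

$$\beta^{-C}\le\hat g(v)+\hat g(-v)\le\beta^C(4^{-\sigma}+|Av|).$$

If $C_1$ is large enough, it follows that $A$ is nonsingular and $|A^{-1}|\le\beta^C$.

Next, the identity $\partial_v(X\hat g)=X\partial_v\hat g+\partial_{Av}\hat g$ and (3.12) imply, for every $v$,

$$\|\partial_{Av}\hat g\|_\circ\le\beta^C\big(\|\partial_v\hat g\|_\circ+\eta|v|\big).$$

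By the Cayley–Hamilton theorem, $A^{-1}$ is a combination of $I,A,\dots,A^{n-1}$ with coefficients bounded by $\beta^{Cn}$. Starting from (3.13), we conclude that $\|\partial_{A^{-1}y}\hat g\|_\circ\le\beta^{Cn}4^{-\sigma}$.

The zero of $X$ is $-A^{-1}y$. In the coordinates $h$, it therefore satisfies

$$|p|\le\beta^C,\qquad\|\partial_{p-h^*}g\|_\circ\le\beta^{Cn}4^{-\sigma}.\tag{3.14}$$

In particular, the algorithm reaches step 3.

*The model problem.* The derivative of $\nabla^2g$ in the direction $p-h^*$ is $\nabla^2\partial_{p-h^*}g$. By (3.14), $\nabla^2g$ varies by at most $\beta^{Cn}4^{-\sigma}$ on the segment from $p$ to $h^*$. The same bound holds for $|\Gamma(p-h^*)|$. Hence the model (3.8) satisfies

$$|m(h^*)-\nabla g(h^*)|\le\beta^{Cn}4^{-\sigma}.\tag{3.15}$$

For a unit vector $v$ and $|t|\le1$, the numbers $\partial_v^2g(tv)$ and $\partial_v^2g(p)$ differ by at most $\beta^C\|\partial_vg\|_\circ$. So (3.4) gives

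$$2\le g(v)+g(-v)=\int_{-1}^1(1-|t|)\,\partial_v^2g(tv)\,dt\le\langle\nabla^2g(p)v,v\rangle+\beta^C\langle\Gamma v,v\rangle^{1/2}.$$

It follows that $\nabla^2g(p)+\Gamma\succeq\beta^{-C}I$. Now (3.6) and (3.15) yield

$$|h^m-h^*|\le\beta^{Cn}4^{-\sigma},\qquad\text{and hence}\qquad|\nabla g(h^m)-m(h^m)|\le\beta^{Cn}4^{-\sigma}.$$

The computed vectors $h^+$ and $r$ differ from $h^m$ and $\nabla g(h^m)-m(h^m)$ by at most $2^{-L^2+O(L)}$. This is below $4^{-\sigma}$, since $\sigma=O(L)$. For large $C_1$, both tests in step 3 are passed. □

THEOREM 3.1. *Let $F$ have the form (1.2), and assume (3.1) with $L\ge n^C$. Algorithm 2 returns a complementary pair within distance $2^{-L}$ of $(x^*,F(x^*))$. It solves at most $n^C(\log L)^2$ LPs of the size given in Theorem 2.1, and uses at most $n^C(\log L)^3$ further operations.*

*Proof.* Choose $\sigma_0:=\lceil2C_1n^3\rceil$. Fix a step $\sigma>\sigma_0$, and let $\ell:=2d\cdot d!\,\sigma$. By Lemma 3.4, a failure with this step at level $\tau$ implies $C_1n(\Delta+n\log n)>\sigma$. Therefore

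$$\frac{\sigma}{2C_1n}<\Delta\le\ell\,\big(V'(\tau+\ell)-V'(\tau-\ell)\big),$$

where $V'$ is the right derivative. So $V'$ increases by at least $1/(Cn)$ on $[\tau-\ell,\tau+\ell]$.

By Remark 2.1(ii), the levels of these failures are at least $\sigma/2$ apart. No point thus lies in more than $C$ of the intervals. The total increase of $V'$ is at most $n/2$, so there are $O(n^2)$ failures with step $\sigma$.

By Remark 2.1, there are $O(n^2\log L)$ trials in all. Each uses Lemma 3.1 and Algorithm 1 at most $n^C$ times. Theorem 2.1 completes the proof. □

**4. Complexity results.** The modulus of strong convexity enters Theorem 3.1 only through its double logarithm. We can therefore afford a Tikhonov regularization as small as the target accuracy. This gives the main result.

THEOREM 4.1. *Fix $d\ge2$. Let $F=\nabla f+S$, where $f$ is a polynomial of degree at most $d$ that is convex on $\mathbb R^n$ and $S$ is a skew-symmetric linear mapping. Let $R\ge2$ and $\varepsilon\in(0,1/2]$ be given. Assume that the coefficients of $f$ and $S$ have absolute value at most $R$, and that (1.1) has a solution of norm at most $R$. Put $\Lambda:=\log\log(R/\varepsilon)$.*

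*Then a complementary pair $(x,s)$ with*

$$|x|\le R+1,\qquad|\min\{x,F(x)\}|\le|F(x)-s|\le\varepsilon$$

*can be computed by solving at most $n^C\Lambda^2$ LPs, each with at most $n+1$ variables and $4n+1$ constraints, and by at most $n^C\Lambda^3$ further operations. The constant $C$ depends only on $d$.*

*Proof.* Let $\bar x$ be a solution with $|\bar x|\le R$. Put $\mu:=\varepsilon/(2R)$, and let $x^*$ solve the problem for the potential $f+\frac\mu2|\cdot|^2$. By (1.4) and monotonicity, $\langle x^*,x^*-\bar x\rangle\le0$. Hence $|x^*|\le R$.

By repeated squaring, find an integer $L$ within a factor two of $n^C\log(R/\varepsilon)$, for a large $C$. The regularized problem satisfies (3.1). Theorem 3.1 gives a complementary pair $(x,s)$ within $2^{-L}$ of $(x^*,F(x^*)+\mu x^*)$. Thus $|x|\le R+1$ and

$$|F(x)-s|\le(nR)^C2^{-L}+\mu R\le\varepsilon.$$

The remaining inequality holds because $\min\{x,s\}=0$. Finally, $\log L=O(\log n+\Lambda)$. □

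REMARK 4.1. If $\nabla^2f\succeq R^{-1}I$, Theorem 3.1 gives distance $\varepsilon$ to the solution at the same cost. In general, suppose that $\operatorname{dist}(x,\mathcal Z)\le\kappa|\min\{x,F(x)\}|^\theta$ for $|x|\le R+1$, where $\mathcal Z$ is the solution set, $\kappa\ge1$ and $0<\theta\le1$. Such constants exist by the Łojasiewicz inequality. Distance $\varepsilon$ is then reached with $\Lambda=\log\log(\kappa R/\varepsilon)+\log(1/\theta)$. So a poor Hölder exponent only adds its logarithm to $\Lambda$.

For the two corollaries we use the result of the preprint [16]: an LP with real data can be solved exactly by a number of operations polynomial in its numbers of variables and constraints.

COROLLARY 4.1. *Under the assumptions of Theorem 4.1, and with the LP algorithm of [16], the pair $(x,s)$ is computed by at most $n^C(\log\log(R/\varepsilon))^3$ operations in total.*

Thus exponentially many digits can be gained in polynomially many operations. That is enough to answer exact questions, even though the solutions are in general irrational. Recall that PosSLP is the problem of deciding whether an integer given by an arithmetic circuit is positive. By [2], a decision problem with binary input that is solvable by polynomially many operations, with rational constants only, lies in $\mathrm P^{\mathrm{PosSLP}}$. This class is contained in the counting hierarchy.

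COROLLARY 4.2. *Fix $d$, and consider the problem*

$$\text{minimize }f_0(\xi)\quad\text{subject to}\quad A\xi\ge b,\quad\xi\ge0,$$

*with rational data. Assume that $f_0$ is a polynomial of degree at most $d$ that is convex on the whole space, and that the feasible set is nonempty and bounded. With the LP algorithm of [16], the sign of the optimal value can be determined in polynomial time with an oracle for PosSLP.*

*Proof.* Let $N$ be the input length and $v^*$ the optimal value. The KKT system is (1.1) with $x=(\xi,\lambda)$ and

$$F(x)=(\nabla f_0(\xi)-A^T\lambda,\ A\xi-b),$$

which has the form (1.2). The feasible set lies in a ball of radius $2^{N^C}$, and a basic multiplier can be bounded by Cramer's rule. So there is a solution $(\bar\xi,\bar\lambda)$ of norm at most $R=2^{N^C}$.

Let $(x,s)$ be the pair from Theorem 4.1. The saddle point property gives

$$f_0(\xi)\ge v^*+\langle\bar\lambda,A\xi-b\rangle\ge v^*-R\varepsilon.$$

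Convexity and the complementarity of $(x,s)$ give

$$v^*\ge f_0(\xi)+\langle\nabla f_0(\xi),\bar\xi-\xi\rangle\ge f_0(\xi)-(3R+2)\varepsilon.$$

By the separation bound of [9] for the minimum of a polynomial on a compact connected basic semialgebraic set, either $v^*=0$ or $|v^*|\ge\vartheta:=2^{-2^{N^C}}$. The number $\vartheta$ is obtained by $N^C$ squarings. Take $\varepsilon:=\vartheta/(16R)$. Then $|f_0(\xi)-v^*|\le\vartheta/4$, and comparing $f_0(\xi)$ with $\pm\vartheta/2$ determines the sign of $v^*$. Since $\log\log(R/\varepsilon)\le N^C$, Corollary 4.1 and [2] complete the proof. □

Lemma 3.4 uses that the nonlinear part of $F$ is a gradient, and Section 3 uses convexity on the whole space. The results therefore do not cover general monotone polynomial mappings or KKT systems with nonlinear constraints. We also do not know whether the square in (1.3) can be removed.

## REFERENCES

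[1] X. ALLAMIGEON, D. DADUSH, G. LOHO, B. NATURA, AND L. A. VÉGH, *Interior point methods are not worse than simplex*, in Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science, 2022.

[2] E. ALLENDER, P. BÜRGISSER, J. KJELDGAARD-PEDERSEN, AND P. B. MILTERSEN, *On the complexity of numerical analysis*, SIAM J. Comput., 38 (2009), pp. 1987–2006.

[3] L. BECHER, D. FERNÁNDEZ, AND A. RAMOS, *A globally trust-region LP-Newton method for nonsmooth functions under the Hölder metric subregularity*, Optimization Online, 2021.

[4] B. CUI, H. LI, AND X. MIAO, *Extending Tardos's theorem to separable convex quadratic programming*, arXiv:2610.07465, 2026.

[5] F. FACCHINEI, A. FISCHER, AND M. HERRICH, *An LP-Newton method: Nonsmooth equations, KKT systems, and nonisolated solutions*, Math. Program., 146 (2014), pp. 1–36.

[6] F. FACCHINEI AND J.-S. PANG, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

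[7] A. FISCHER, M. HERRICH, A. F. IZMAILOV, W. SCHECK, AND M. V. SOLODOV, *A globally convergent LP-Newton method for piecewise smooth constrained equations: Escaping nonstationary accumulation points*, Comput. Optim. Appl., 69 (2018), pp. 325–349.

[8] A. FISCHER, M. HERRICH, A. F. IZMAILOV, AND M. V. SOLODOV, *A globally convergent LP-Newton method*, SIAM J. Optim., 26 (2016), pp. 2012–2033.

[9] G. JERONIMO, D. PERRUCCI, AND E. TSIGARIDAS, *On the minimum of a polynomial function on a basic closed semialgebraic set and applications*, SIAM J. Optim., 23 (2013), pp. 241–255.

[10] C.-P. LEE AND S. J. WRIGHT, *Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions*, arXiv:2602.10470, 2026.

[11] A. LEYKIN, J. VERSCHELDE, AND A. ZHAO, *Newton's method with deflation for isolated singularities of polynomial systems*, Theoret. Comput. Sci., 359 (2006), pp. 111–122.

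[12] J. RENEGAR, *On the worst-case arithmetic complexity of approximating zeros of polynomials*, J. Complexity, 3 (1987), pp. 90–113.

[13] J. RENEGAR, *On the computational complexity of approximating solutions for real algebraic formulae*, SIAM J. Comput., 21 (1992), pp. 1008–1025.

[14] K. SAITO, *Quasihomogene isolierte Singularitäten von Hyperflächen*, Invent. Math., 14 (1971), pp. 123–142.

[15] L. SLOT, D. STEURER, AND M. WIEDMER, *Hesse's redemption: Efficient convex polynomial programming*, preprint, 2025.

[16] *Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations*, arXiv:2612.15390, 2026.

[17] S. A. VAVASIS AND Y. YE, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Program., 74 (1996), pp. 79–120.

[18] L. A. VÉGH, *A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives*, SIAM J. Comput., 45 (2016), pp. 1729–1761.

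[19] Y. YE, *Combining binary search and Newton's method to compute real roots for a class of real functions*, J. Complexity, 10 (1994), pp. 271–280.
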